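\documentclass{amsproc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\title{Equations of the Restricted Boltzmann Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gaussian factor analysis models with a fixed number of factors, and mixture models with a fixed number of components, have defining equations whose degree is independent of the number $n$ of observed variables. We show that this finiteness property fails for the restricted Boltzmann machine. With three hidden nodes, the degree needed to cut out its variety, even as a set, grows at least linearly in $n$. With four or more hidden nodes it grows at least exponentially, unless the variety fills its ambient space. For one hidden node, where the ideal is generated by cubics, we show that every tropical basis has exponential degree. The proofs use degenerations, slicings of the cube, and codes.
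\end{abstract}

\maketitle

\section{Introduction}

An \emph{invariant} of a statistical model is a polynomial that vanishes on all of its distributions. Invariants are hard to compute when there are hidden variables. For many models, however, finitely many types of them suffice, no matter how many variables are observed. We investigate whether this holds for the \emph{restricted Boltzmann machine} (RBM), the binary graphical model on the complete bipartite graph $K_{k,n}$ with $k$ hidden and $n$ observed nodes.

We identify a state $v\in\{0,1\}^n$ with a subset of the observed nodes. For $x=(x_0,\ldots,x_n)\in(\C^*)^{n+1}$ we put $x^v=x_0\prod_{j\in v}x_j$. The distributions in the RBM model are the tables
\begin{equation}\label{eq:rbm}
p(v)\,=\,\beta^v\,(1+z_1^v)(1+z_2^v)\cdots(1+z_k^v)
\end{equation}
that sum to one and have positive parameter vectors $\beta,z_1,\ldots,z_k$. The \emph{RBM variety} $V^k_n\subset\C^{2^n}$ is the Zariski closure of the set of all tables \eqref{eq:rbm}. It is a cone, and we work with this cone throughout.

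Cueto, Morton and Sturmfels \cite{CMS} introduced $V^k_n$ and identified it as the $k$th Hadamard power of the secant variety of $(\PP^1)^n$. Their conjecture that it has the expected dimension was proved by Mont\'ufar and Morton \cite{MM}. Hence non-zero invariants exist exactly when $(k+1)(n+1)<2^n$. Much less is known about the invariants themselves. Raicu \cite{Raicu} proved that the ideal of $V^1_n$ is generated by the $3\times3$-minors of the flattenings. Cueto, Tobis and Yu \cite{CTY} showed that $V^2_4$ is a hypersurface of degree $110$. Inequality descriptions of the model are known for $k=1$ \cite{ARSZ} and for $(n,k)=(3,2)$ \cite{SM}. See \cite{Review} for a survey and \cite{AMO} for recent work on Hadamard powers.

Let $\delta(n,k)$ be the least $d$ such that $V^k_n$ is the common zero set of its invariants of degree at most $d$. Every generating set of the ideal of $V^k_n$ contains a polynomial of degree at least $\delta(n,k)$.

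\begin{question}\label{q:main}
For fixed $k$, does $\delta(n,k)$ stay bounded as $n\to\infty$?
\end{question}

The answer is yes for $k=1$, and the corresponding answer is yes for the three closest relatives of the RBM. The first is Gaussian factor analysis, which has the same graph. There the finiteness problem was raised by Drton, Sturmfels and Sullivant \cite{FA} and solved set-theoretically by Draisma \cite{DraismaFA}; see \cite{BD} for the ideal in the case of two factors. The second is the fully observed binary model on $K_{k,n}$, of which the RBM is a marginal \cite{DO,RS}. The third is the mixture of $2^k$ product distributions, which contains the RBM. It is defined in bounded degree by the theorem of Draisma and Kuttler \cite{DK}. Our main result shows that the RBM behaves very differently.

\begin{theorem}\label{thm:main}
Suppose that $(k+1)(n+1)<2^n$.
\begin{itemize}
\item[(a)] If $k=3$ and $n\geq15$, then $\delta(n,k)\geq n-3$.
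\item[(b)] If $k\geq4$ and $n\geq30$, then $\delta(n,k)\geq 2^{n/2}/n^2$. If moreover $k\leq 2^{n/2}/n^2$, then $\delta(n,k)\geq 2^{\lfloor n/2\rfloor-2}$.
\end{itemize}
In each case, some probability distribution outside $V^k_n$ satisfies all invariants of degree less than the stated bound.
\end{theorem}

For fixed $k\geq4$ this is sharp up to a factor $O(\log n)$ in the exponent. Indeed, \eqref{eq:rbm} is a map of degree at most $N=(k+1)(n+1)$ in $N$ variables. Thus $V^k_n$ has degree at most $N^N$, and this number bounds $\delta(n,k)$ by \cite{Heintz}.

The theorem also rules out testing membership through machines of bounded size. Conditioning on some of the observed variables, or on the event that two of them agree, gives a linear map from $V^k_n$ to a smaller RBM variety. Invariants pull back along linear maps without any increase in degree, so we obtain:

\begin{corollary}
Fix $k\geq3$ and $n_0$. For all large $n$ there is a distribution $p\notin V^k_n$ such that $\phi(p)\in V^k_{n_0}$ for every linear map $\phi$ with $\phi(V^k_n)\subset V^k_{n_0}$.
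\end{corollary}

After tropicalization, finiteness fails with a single hidden node. The $3\times3$-minors of one matrix form a tropical basis \cite{DSS}, and \cite[Question 3.5]{CMS} asks if the minors of all flattenings cut out the tropical RBM variety $TV^1_n$. The computation in \cite[Example 3.6]{CMS} shows that they do not for $n=4$, and that one orbit of quartics repairs the defect in that case. No repair of subexponential degree exists in general.

\begin{theorem}\label{thm:trop}
For $n\geq10$, any set of invariants whose tropical hypersurfaces intersect in $TV^1_n$ contains a polynomial of degree greater than $2^{(n-9)/4}$.
\end{theorem}

Section~2 collects elementary facts about invariants of low degree. In Section~3 we construct a family of tables whose dimension is too large for it to lie in the RBM variety. A member does lie in the variety if its parameters satisfy a multiplicative balance condition. In Section~4 we show that polynomials of low degree cannot detect this condition. For $k=4$ the reason is that the table determines the weights at a typical observed node only up to a two-fold ambiguity, while the balance condition involves all these choices at once. Slicings and codes then give the result for larger $k$. Section~5 contains the proof of Theorem~\ref{thm:trop} and the questions that remain open.

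\section{Invariants of Low Degree and Hadamard Products}

We write $V^k_n(D)$ for the common zero set of the invariants of degree less than $D$. This cone contains $V^k_n$, and $\delta(n,k)\geq D$ if the inclusion is strict. The entrywise product of two tables is denoted $p*g$. By \eqref{eq:rbm} and continuity, $p\in V^k_n$ and $g\in V^j_n$ imply $p*g\in V^{k+j}_n$.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{itemize}
\item[(i)] If $p\in V^k_n(D)$ and $g\in V^j_n$, then $p*g\in V^{k+j}_n(D)$.
\item[(ii)] If $p\in V^k_n(D)\setminus V^k_n$, then its extension by zeros on the facet $v_{n+1}=1$ lies in $V^k_{n+1}(D)\setminus V^k_{n+1}$.
\item[(iii)] The intersection of $V^k_n$ with a coordinate hyperplane has dimension less than $(k+1)(n+1)$.
\item[(iv)] Every non-zero invariant of $V^k_n$ has degree greater than $k$.
\end{itemize}
\end{lemma}

\begin{proof}
A linear map from one RBM variety into another pulls invariants back to invariants of no larger degree. Applying this to $p\mapsto p*g$ gives (i). Extension by zeros maps $V^k_n$ into $V^k_{n+1}$, as we see by letting $\beta_{n+1}\to0$. Restriction to the facet $v_{n+1}=0$ maps $V^k_{n+1}$ into $V^k_n$. This gives (ii). The variety $V^k_n$ is irreducible, has dimension at most $(k+1)(n+1)$, and contains positive tables. This gives (iii).

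For any state $w$ and $c\in\C$, the table $1+c\,t^{\dist(v,w)}$ lies in $V^1_n$, where $\dist$ is the Hamming distance. Let $t\to0$ and multiply $k$ such tables. It follows that $V^k_n$ contains every table with at most $k$ entries different from $1$. Hence, if an invariant is expanded in the unknowns $p(v)-1$, each of its monomials involves more than $k$ of them. This gives (iv).
\end{proof}

To prove Theorem~\ref{thm:main} we shall find, inside a coordinate hyperplane, a subset of $V^k_n(D)$ of dimension at least $(k+1)(n+1)$. By (iii), this shows that $V^k_n(D)\neq V^k_n$ without our having to write down a separating invariant.

\section{A Family of Tables on Two Faces of the Cube}

Fix $m\geq7$ and $s\in\{1,2\}$, and put $k=s+2$ and $n=2m+s$. The observed nodes consist of two blocks $A$ and $B$ of size $m$, a node $e$ and, if $s=2$, a node $u$. For a state $v$ we write
$$a=|v\cap A|,\qquad b=|v\cap B|,\qquad \nu=v_u .$$
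When $s=1$ we set $\nu=0$ and omit everything that refers to $u$, including the parameter $\mu_1$ below. We consider the two faces $G_A=\{b=0\}$ and $G_B=\{a=0\}$ of the cube. The letter $w$ stands for a subset of $\{u\}$. The states $A\cup w$ and $B\cup w$ are called \emph{corners}.

Our tables are modeled on the following degeneration of the RBM. One hidden node concentrates the table on $G_A\cup G_B$. Another $s$ hidden nodes have poles at the corners, and the last hidden node has zeros that cancel these poles. A simpler cancellation between unbounded and vanishing factors was used by Seigal and Mont\'ufar \cite{SM} to show that an RBM model is not closed.

The parameter space $\Theta$ consists of the following data.
\begin{itemize}
\item Monomial functions $\alpha^v$ on $G_A$ and $\beta^v$ on $G_B$. Each is given by $m+s+1$ non-zero numbers.
\item A vector $\omega\in(\C^*)^{n+1}$ with $\omega^A=\omega^B=\omega_u=1$. These vectors form a torus of dimension $n-s$, and they satisfy $\omega^v=1$ at all corners.
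\item A linear function $\ell(v)=\ell_Aa+\ell_Bb+\ell_u\nu$, with $s+1$ complex coefficients.
\item Non-zero numbers $\xi_j$ for $j\in A\cup B$.
\item For each $i\in\{1,\ldots,s\}$, the $n+2$ non-zero numbers $\lambda_i,\lambda_i',\varepsilon_i,\mu_i$ and $c_{ij}$, where $j\in A\cup B$.
\end{itemize}
Thus $\Theta$ is irreducible of dimension $(k+1)(n+1)+s$. For $\theta\in\Theta$ we define a table $P(\theta)$ with the entries below. All products run over $i=1,\ldots,s$.
\begin{align}
&\alpha^v(1-\omega^v)&&\text{if } b=0,\ a\geq1,\ m-a+v_e\geq2,\label{P1}\\
&\alpha^v(1-\omega^v)\textstyle\prod_i(1+\mu_i^\nu c_{ij})&&\text{if } v=(A\setminus\{j\})\cup w,\ j\in A,\label{P2}\\
&\alpha^v(1-\omega^v)\textstyle\prod_i(1+\mu_i^\nu\varepsilon_i\lambda_i)&&\text{if } v=A\cup\{e\}\cup w,\label{P3}\\
&\alpha^v\,\ell(v)\textstyle\prod_i\mu_i^\nu\lambda_i&&\text{if } v=A\cup w,\label{P4}\\
&\alpha^{A\cup w}(1-\omega_j)\,\xi_j\textstyle\prod_i\mu_i^\nu\lambda_i&&\text{if } v=A\cup\{j\}\cup w,\ j\in B.\label{P5}
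\end{align}
The \emph{mirror images} of these entries are defined by exchanging $(A,a,\alpha,\lambda_i)$ with $(B,b,\beta,\lambda_i')$. The entries with $a=b=0$ are $(\alpha^v+\beta^v)(1-\omega^v)$. Let $\Sigma$ be the set of all states mentioned so far. The entries outside $\Sigma$ are zero. In particular, $P(\Theta)$ lies in the coordinate hyperplane $p(A\cup B)=0$.

Let $\Theta_+$ be the set of real parameters with $\omega_j>1$ and $\xi_j<0$ for $j\in A\cup B$, with $0<\omega_e<1$, and with all other coordinates positive. This is a non-empty open set of real points, so it is Zariski dense in $\Theta$. On $G_A$ we have $\omega^v=\omega_e^{v_e}\prod_{j\in A\setminus v}\omega_j^{-1}$, and similarly on $G_B$. Hence $P(\theta)$ is positive on $\Sigma$ for all $\theta\in\Theta_+$.

We call $\theta$ \emph{balanced} if
\begin{equation}\label{eq:balance}
(\lambda_i')^{m-1}\prod_{j\in A}c_{ij}\,=\,\lambda_i^{m-1}\prod_{j\in B}c_{ij}\qquad\text{for } i=1,\ldots,s.
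\end{equation}

\begin{proposition}\label{prop:limit}
If $\theta$ is balanced, then $P(\theta)\in V^k_n$.
\end{proposition}

\begin{proof}
Define $x_i\in(\C^*)^{n+1}$ by $x_{ij}=\lambda_i/c_{ij}$ for $j\in A$, by $x_{ij}=\lambda_i'/c_{ij}$ for $j\in B$, and by
$$x_{ie}=\varepsilon_i,\qquad x_{iu}=\mu_i,\qquad x_{i0}=\lambda_i^{1-m}\prod_{j\in A}c_{ij}.$$
Then $x_i^A=\lambda_i$, and \eqref{eq:balance} gives $x_i^B=\lambda_i'$. Consequently $x_i^{A\setminus\{j\}}=c_{ij}$ for $j\in A$, and $x_i^{B\setminus\{j\}}=c_{ij}$ for $j\in B$. Extend $\alpha$ and $\beta$ to the whole cube by setting $\alpha_j=\xi_j/\prod_ix_{ij}$ for $j\in B$ and $\beta_j=\xi_j/\prod_ix_{ij}$ for $j\in A$.

Let $h(v)=a+b-v_e-m+1$. For $t\neq0$, the table
$$p_t(v)\,=\,\bigl(t^{2sb}\alpha^v+t^{2sa}\beta^v\bigr)\,\bigl(1-\omega^v\exp(-t^s\ell(v))\bigr)\,\prod_{i=1}^s\bigl(1+t^{-h(v)}x_i^v\bigr)$$
has the form \eqref{eq:rbm} with $s+2$ hidden nodes. We claim that $p_t\to P(\theta)$ as $t\to0$.

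By symmetry we may assume $b\leq a$. Put $d=m-a+v_e\geq0$, so that $h=b+1-d$. Without the second factor, the order of $p_t(v)$ in $t$ is at least $sE$, where
$$E\,=\,2b-\max\{0,h\}\,=\,\min\{2b,\ b-1+d\}.$$
The second factor is bounded, so the limit is zero if $E>0$. Four cases remain.

If $b=0$ and $d\geq2$, then $h<0$ and the last $s$ factors tend to $1$. We obtain \eqref{P1}, or the stated entry with $a=b=0$. If $b=0$ and $d=1$, then $h=0$, and we obtain \eqref{P2} or \eqref{P3}. If $b=d=0$, then $v$ is a corner and $h=1$. The second factor is $t^s\ell(v)+O(t^{2s})$, and we obtain \eqref{P4}. If $b=1$ and $d=0$, then $h=2$ and the limit is $\alpha^v(1-\omega^v)\prod_ix_i^v$. This equals \eqref{P5}.
\end{proof}

For $s=2$, the pair $c_j=(c_{1j},c_{2j})$ enters the table only through two products, and these do not determine it.

\begin{lemma}\label{lem:flip}
Let $\mu_1,\mu_2\in\C\setminus\{0,1\}$ be distinct, and put $\kappa=\frac{\mu_2(1-\mu_1)}{\mu_1(1-\mu_2)}$. For $y\in\C^2$ define $y^*$ by
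$$1+y_1^*=\kappa(1+y_2),\qquad 1+y_2^*=\kappa^{-1}(1+y_1).$$
The fiber through $y$ of the map
$$y\,\mapsto\,\bigl(\,(1+y_1)(1+y_2),\ (1+\mu_1y_1)(1+\mu_2y_2)\,\bigr)$$
is $\{y,y^*\}$. Moreover, the rational map $y\mapsto(y_1^*/y_1,\,y_2^*/y_2)$ is dominant.
\end{lemma}

\begin{proof}
The second product minus $\mu_1\mu_2$ times the first equals
$$1-\mu_1\mu_2+\mu_1(1-\mu_2)(y_1+\kappa y_2).$$
So knowing the two products is equivalent to knowing the sum and the product of $1+y_1$ and $\kappa(1+y_2)$. The map $y\mapsto y^*$ exchanges these two numbers, which proves the first claim. Next, $\kappa\neq1$ because $\mu_1\neq\mu_2$. For general $(\rho_1,\rho_2)$, the equations $y_i^*=\rho_iy_i$ have the solution
$$y_1=\frac{(\kappa-1)(\rho_2-1)}{\rho_1\rho_2-1},\qquad y_2=\frac{(\kappa-1)(1-\rho_1)}{\kappa(\rho_1\rho_2-1)},$$
and both coordinates are non-zero.
\end{proof}

We now show that the family $P(\Theta)$ is large. To leave room for more hidden nodes, we use only the entries indexed by
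$$W\,=\,\{\,v\in\Sigma\,:\,a+b\leq5\ \text{ or }\ a+b\geq m-1\,\}.$$

\begin{proposition}\label{prop:dim}
The projection of $P(\Theta)$ to $\C^W$ has dimension at least $(k+1)(n+1)$.
\end{proposition}

\begin{proof}
Call a rational function on $\Theta$ \emph{known} if it is algebraic over the field generated by $\lambda_1,\ldots,\lambda_s$ and the entries of $P$ indexed by $W$. Since $\dim\Theta=(k+1)(n+1)+s$, it suffices to show that all coordinates of $\Theta$ are known.

\emph{Step 1: $\alpha,\beta,\omega$ are known.} Fix a two-element set $v^0\subset A$ and distinct $j_1,j_2\in A\setminus v^0$. Let $j$ be any element of $A\cup\{e\}$ other than $j_1,j_2$. On the $3$-face through $v^0$ with directions $j_1,j_2,j$ we have $1\leq a\leq5\leq m-2$. By \eqref{P1}, the restriction of $P$ to this face is the $2\times2\times2$-table $\alpha^v-\alpha^v\omega^v$. None of $\omega_{j_1},\omega_{j_2},\omega_j$ is identically $1$. Hence its two slices $M_0,M_1$ in direction $j$ are invertible matrices, and $M_1M_0^{-1}$ has the distinct eigenvalues $\alpha_j$ and $\alpha_j\omega_j$. These eigenvalues are known, and suitable linear combinations of $M_0$ and $M_1$ then give the two rank one summands. Letting $j$ vary, we find that $\alpha^v$ and $\omega^v$ are known for all $v\in G_A$ with $\nu=0$. The parameter $\alpha_u$ is the ratio of the entries at $v^0\cup\{u\}$ and $v^0$. The same argument applies to $G_B$.

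\emph{Step 2: $\lambda_i',\varepsilon_i,\mu_i$ are known.} For $s=1$ this follows from \eqref{P3} and its mirror image. Let $s=2$ and put $\tau_i=\lambda_i'/\lambda_i$. Comparing \eqref{P5} for $\nu=0$ and $\nu=1$ shows that $\mu_1\mu_2$ is known. Then \eqref{P4} gives $\ell(A\cup w)\lambda_1\lambda_2$ for both values of $w$, and hence the difference $\ell_u\lambda_1\lambda_2$. The mirror image gives $\ell_u\lambda_1'\lambda_2'$, so $\tau_1\tau_2$ is known. Finally, \eqref{P3} and its mirror image give the four products
\begin{equation}\label{eq:four}
(1+g_1)(1+g_2),\qquad\text{where } g_i=\varepsilon_i\lambda_i\mu_i^\nu\tau_i^\sigma\ \text{ and }\ \nu,\sigma\in\{0,1\}.
\end{equation}
We thus know six functions of the six quantities $\varepsilon_i\lambda_i,\mu_i,\tau_i$. It remains to check that their Jacobian is non-singular at some point.

A tangent vector that annihilates $\mu_1\mu_2$ and $\tau_1\tau_2$ is described by four numbers $r_1,\ldots,r_4$. It changes $\log g_1$ by $r_1+r_3\nu+r_4\sigma$ and $\log g_2$ by $r_2-r_3\nu-r_4\sigma$. The logarithm of \eqref{eq:four} therefore changes by
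$$\frac{g_1}{1+g_1}\,(r_1+r_3\nu+r_4\sigma)\,+\,\frac{g_2}{1+g_2}\,(r_2-r_3\nu-r_4\sigma).$$
Take $g_1=R^{3-2\nu-2\sigma}$ and $g_2=1/g_1$, and let $R\to\infty$. The four linear forms tend to $r_1$, $r_1+r_3$, $r_1+r_4$ and $r_2-r_3-r_4$. These are linearly independent, so the Jacobian is non-singular for large $R$.

\emph{Step 3: the remaining coordinates are known.} We get $\ell$ from \eqref{P4} and the $\xi_j$ from \eqref{P5}, together with their mirror images. We get the $c_{ij}$ from \eqref{P2} and its mirror image, using Lemma~\ref{lem:flip} when $s=2$.
\end{proof}

\section{The Degree of the Equations}

By Lemma~\ref{lem:basic}(iii) and Proposition~\ref{prop:dim}, a general table $P(\theta)$ lies outside the RBM variety. The next result says that invariants of low degree do not notice this. We keep the notation of Section~3.

\begin{proposition}\label{prop:low}
For $s=1$ we have $P(\Theta)\subset V^3_{2m+1}(2m-1)$. For $s=2$ we have $P(\Theta)\subset V^4_{2m+2}(2^{m-1})$.
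\end{proposition}

\begin{proof}
Let $f$ be an invariant. By Proposition~\ref{prop:limit}, $f\circ P$ vanishes at all balanced parameters.

Suppose that $s=1$ and $\deg f<2m-1$. Fix $\alpha,\beta,\omega,\varepsilon_1$ and the products
$$\ell_A\lambda_1,\qquad\ell_B\lambda_1',\qquad\xi_j\lambda_1\ \ (j\in B),\qquad\xi_j\lambda_1'\ \ (j\in A).$$
The coordinates $\lambda_1,\lambda_1',c_{1j}$ still range freely over a torus, and $P$ is an affine-linear function of them. So $f\circ P$ is a polynomial of degree less than $2m-1$ in these coordinates. The binomial \eqref{eq:balance} has degree $2m-1$. It is irreducible, because it is linear in each $c_{1j}$ with coprime coefficients. It must divide $f\circ P$, and hence $f\circ P=0$.

Now suppose that $s=2$ and $\deg f<D=2^{m-1}$. Fix general values for all coordinates other than the pairs $c_j=(c_{1j},c_{2j})$. We regard these pairs as elements of the group $(\C^*)^2$. Then $F=f\circ P$ is a polynomial in the $c_{ij}$ with three properties.
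\begin{itemize}
\item It has degree less than $D$ in each variable $c_{ij}$, by \eqref{P2}.
\item It is unchanged when any one $c_j$ is replaced by $c_j^*$, by Lemma~\ref{lem:flip}.
\item It vanishes whenever $\prod_{j\in A}c_j\prod_{j\in B}c_j^{-1}$ equals the fixed element of $(\C^*)^2$ prescribed by \eqref{eq:balance}.
\end{itemize}
Choose $j_0\in A$, and a set $J\subset(A\cup B)\setminus\{j_0\}$ of size $2m-2$. Fix general values of $c_j$ for all $j\neq j_0$, and regard $F$ as a polynomial in $c_{j_0}$. Let $c^\circ$ be the value of $c_{j_0}$ that makes the parameters balanced. For $j\in J$ put
$$\rho_j=c_j/c_j^*\ \text{ if } j\in A,\qquad\rho_j=c_j^*/c_j\ \text{ if } j\in B.$$
Given $I\subset J$, replace $c_j$ by $c_j^*$ for all $j\in I$. This does not change the polynomial $F$, but it multiplies the balancing value of $c_{j_0}$ by $\prod_{j\in I}\rho_j$. Therefore
\begin{equation}\label{eq:zeros}
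F\Bigl(c^\circ\prod_{j\in I}\rho_j\Bigr)\,=\,0\qquad\text{for all } I\subset J.
\end{equation}

Consider the $D^2\times D^2$-matrix obtained by evaluating the monomials $y_1^{i_1}y_2^{i_2}$ with $0\leq i_1,i_2<D$ at the $D^2$ points $\prod_{j\in I}\rho_j$. Its determinant is a polynomial in the $\rho_j$. Suppose for a moment that the $\rho_j$ are the $2m-2$ points $(2^{2^l},1)$ and $(1,2^{2^l})$ for $0\leq l\leq m-2$. Their subset products form the grid $\{1,2,4,\ldots,2^{D-1}\}^2$, and the matrix is the Kronecker product of two invertible Vandermonde matrices. So the determinant is not the zero polynomial. By Lemma~\ref{lem:flip}, our actual $\rho_j$ are general points of $(\C^*)^2$, and the matrix is invertible for them as well. Now \eqref{eq:zeros} forces $F=0$. All choices were general, so $f\circ P=0$.
\end{proof}

To pass from four hidden nodes to more, we combine our family with the slicing method of \cite[\S4]{CMS}, which is related to Draisma's tropical approach to secant varieties \cite{DraismaTrop}.

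\begin{proposition}\label{prop:more}
Let $m\geq14$, $s=2$ and $n=2m+2$. Let $0\leq r\leq 2^m/(m^2+m)$. Then the tables
\begin{equation}\label{eq:more}
P(\theta)*(1+z_1^v)*\cdots*(1+z_r^v),\qquad\theta\in\Theta,\quad z_l\in(\C^*)^{n+1},
\end{equation}
form a set of dimension at least $(r+5)(n+1)$.
\end{proposition}

\begin{proof}
Put $m'=\lfloor m/2\rfloor$. Following Graham and Sloane \cite{GS}, we sort the $m'$-subsets of $\{1,\ldots,m\}$ by the sum of their elements modulo $m$. Distinct sets in one class have Hamming distance at least $4$, and the largest class has at least $\binom{m}{m'}/m\geq r$ members. Take copies $A_1,\ldots,A_r\subset A$ and $B_1,\ldots,B_r\subset B$ of $r$ members of that class. With $S_l=A_l\cup B_l$, define the affine function
$$h_l(v)\,=\,\tfrac32-m'+|v\cap S_l|-|v\setminus S_l|$$
and the set $C_l=\{v\in\Sigma:h_l(v)>0\}$.

We have $h_l(v)=\frac32-\dist(v,A_l)$ on $G_A$ and $h_l(v)=\frac32-\dist(v,B_l)$ on $G_B$. At the states in \eqref{P5} and their mirror images, $h_l\leq\frac52-(m-m')<0$. Thus $C_l$ is the union of two Hamming balls of radius one, namely the ball around $A_l$ in $G_A$ and the ball around $B_l$ in $G_B$. It contains an edge in each coordinate direction, so it affinely spans $\R^n$. The sets $C_l$ are pairwise disjoint. They are also disjoint from $W$, because $6\leq m'-1$ and $m'+1\leq m-2$.

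Fix a general $\theta$. Let $\mathcal J$ be the Jacobian matrix of $\log P$ at $\theta$, with rows indexed by $\Sigma$. By Proposition~\ref{prop:dim}, the rows indexed by $W$ have rank at least $5(n+1)$. The logarithmic Jacobian of \eqref{eq:more} is obtained from $\mathcal J$ by appending $r$ blocks of $n+1$ columns. Row $v$ of block $l$ is $(1,v)\cdot z_l^v/(1+z_l^v)$. Set $z_l^v=R^{h_l(v)}$ and let $R\to\infty$. The matrix converges to
$$\bigl(\,\mathcal J\ \big|\ \mathcal A_1\ \big|\ \cdots\ \big|\ \mathcal A_r\,\bigr),$$
where row $v$ of $\mathcal A_l$ is $(1,v)$ for $v\in C_l$ and is zero otherwise. The rows indexed by $W,C_1,\ldots,C_r$ form a block triangular matrix of rank at least $5(n+1)+r(n+1)$. The same bound on the rank holds for large finite $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k>2^{n/2}/n^2$, then (b) follows from Lemma~\ref{lem:basic}(iv). Indeed, $V^k_n$ is a proper subvariety, and a general distribution lies outside it.

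For the rest of (b), let $4\leq k\leq2^{n/2}/n^2$. Put $m=\lfloor n/2\rfloor-1\geq14$, $D=2^{m-1}$ and $r=k-4$. Since $2^m\geq2^{(n-3)/2}$ and $m^2+m\leq n^2/4$, we have $r\leq2^m/(m^2+m)$. The tables \eqref{eq:more} lie in $V^k_{2m+2}(D)$, by Proposition~\ref{prop:low} and Lemma~\ref{lem:basic}(i). They also lie in a coordinate hyperplane. By Proposition~\ref{prop:more} and Lemma~\ref{lem:basic}(iii), the parameters for which \eqref{eq:more} lies in $V^k_{2m+2}$ form a proper Zariski closed set. We can avoid this set with $\theta\in\Theta_+$ and positive $z_l$. After scaling, we obtain a probability distribution in $V^k_{2m+2}(D)\setminus V^k_{2m+2}$. If $n$ is odd, we then apply Lemma~\ref{lem:basic}(ii).

For (a), take $s=1$, $m=\lfloor(n-1)/2\rfloor\geq7$ and $D=2m-1\geq n-3$. The same argument applies to the family $P(\Theta)$, with Proposition~\ref{prop:dim} supplying the dimension bound. This time Lemma~\ref{lem:basic}(ii) is needed when $n$ is even.
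\end{proof}

\section{Tropical Bases for the First Secant Variety}

We now turn to the case $k=1$. A vector $q\in\R^{2^n}$ assigns a weight to each monomial in the unknowns $p(v)$. The tropical hypersurface $\mathcal T(f)$ of a non-zero polynomial $f$ is the set of $q$ for which at least two monomials of $f$ have the minimum weight. The tropical RBM variety $TV^1_n$ is the intersection of the $\mathcal T(f)$ over all non-zero invariants of $V^1_n$. The convention in \cite{CMS} differs from this one by a sign.

The obstruction behind Theorem~\ref{thm:trop} is that finite subgroups of $\C^*$ are cyclic. Let $m=\lfloor(n-2)/4\rfloor\geq2$, and choose a prime $r$ with $2^{m-1}<r<2^m$. Divide the observed nodes into two blocks, each of size at least $2m+1$. In each block, we read $2m$ of the bits as two integers $x,x'\in\{0,\ldots,2^m-1\}$, and we call the other bits \emph{carries}. The \emph{syndrome} of the block is
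$$x-x'+(\text{sum of the carries})\pmod r.$$
The two syndromes define a surjective map $\pi:\{0,1\}^n\to\F_r^2$. Let $Z=\pi^{-1}(0)$, and let $q$ be the indicator vector of the code $Z$.

The code contains no edge of the cube, because $r$ is odd. It contains the zero state, and each bit equals $1$ in some codeword. Hence $Z$ meets every facet of the cube.

\begin{lemma}\label{lem:outside}
The vector $q$ does not lie in $TV^1_n$.
\end{lemma}

\begin{proof}
Suppose that it does. By the Fundamental Theorem of tropical geometry \cite[Theorem 3.2.3]{MS}, the variety $V^1_n$ has a point over the Puiseux series in $t$ whose vector of orders is $q$. Setting $t=0$ gives a complex table $p\in V^1_n$ whose zero set is exactly $Z$.

The Segre variety is smooth, so $p$ lies on a secant line or on a tangent line. That is, there are vectors $y_j,y_j'\in\C^2$ with
$$p=y_1\otimes\cdots\otimes y_n+y_1'\otimes\cdots\otimes y_n'\qquad\text{or}\qquad p=\sum_{j=1}^ny_1\otimes\cdots\otimes y_j'\otimes\cdots\otimes y_n.$$
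Suppose that some $y_j$, or in the first case some $y_j'$, has a zero entry. Then $p$ has rank at most one on a facet. The zero set of such a table is empty or contains an edge, and both alternatives contradict the properties of $Z$. Hence $p(v)=\beta^v(1-\omega^v)$, or $p(v)=\beta^v\ell(v)$ with $\ell$ affine. In either case $Z$ is the zero set of a map
$$\psi(v)\,=\,\psi(0)+\sum_{j\in v}\gamma_j$$
with values in the group $\C^*$ or $\C$, which we write additively.

Since $0\in Z$, we have $\psi(0)=0$. Consider codewords supported on the first block, and let $\gamma$ be the weight of the lowest bit of $x$. The words with $x=x'=2^i$ and no carry show that corresponding bits of $x$ and $x'$ have opposite weights. The words with $x=0$, $x'=1$ and one carry show that every carry has weight $\gamma$. The words with $x=2^i-1$, $x'=2^i$ and one carry show, by induction on $i$, that bit $i$ of $x$ has weight $2^i\gamma$. The word with $x=r$, $x'=0$ and no carry gives $r\gamma=0$.

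The same holds for the second block. So $\psi$ is the composition of $\pi$ with a group homomorphism from $\F_r^2$ to $\C^*$ or $\C$. No such homomorphism is injective. Since $\pi$ is surjective, $\psi$ vanishes at a state outside $Z$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:inside}
If $f$ is a non-zero invariant of $V^1_n$ of degree at most $r$, then $q\in\mathcal T(f)$.
\end{lemma}

\begin{proof}
Suppose that $f$ has a unique monomial $M$ of minimum $q$-weight. This monomial involves at most $r$ states, and $\F_r^2$ has $r+1$ lines through the origin. So there is a linear form $\phi:\F_r^2\to\F_r$ with $\phi(\pi(v))\neq0$ for all states $v\notin Z$ that occur in $M$. Let $\zeta$ be a primitive $r$th root of unity. For all $t$, the table
$$p_t(v)\,=\,1-(1+t)\,\zeta^{\phi(\pi(v))}$$
lies in $V^1_n$. Its vector $q'$ of orders in $t$ is the indicator vector of $\{v:\phi(\pi(v))=0\}$. We have $q'\geq q$, with equality at all states that occur in $M$. Hence $M$ is also the unique monomial of minimum $q'$-weight. This implies $f(p_t)\neq0$, a contradiction.
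\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trop}]
By Lemmas~\ref{lem:outside} and~\ref{lem:inside}, the invariants of degree at most $r$ do not cut out $TV^1_n$. We have $r>2^{m-1}\geq2^{(n-9)/4}$.
\end{proof}

Our results answer Question~\ref{q:main} for every $k$ except $k=2$, and they leave the rate of growth for $k=3$ undetermined. Also, the distributions constructed in Section~4 lie on the boundary of the probability simplex. We do not know whether this is necessary.

\begin{question}
Is $\delta(n,2)$ bounded? Is $\delta(n,3)$ bounded by a polynomial in $n$? For fixed $k$, do invariants of bounded degree cut out $V^k_n$ among the strictly positive distributions?
\end{question}

\end{document}
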